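# Encoding and Decoding Unbounded Structures with Fixed Sigmoidal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which infinite sets of trees can be recursively encoded and decoded by sigmoidal networks with one fixed choice of weights. Arithmetic is exact, and symbols are read off by thresholding. We show that single-layer logistic networks with rational weights reproduce all lists and, more generally, all trees with a bounded number of long branches. On trees of height $T$ the outputs keep a distance of at least $\exp(-2^{O(T)})$ from the threshold. At this precision, a regular tree language can be reproduced if and only if it contains $2^{O(T)}$ trees of height at most $T$. By the same method, a logistic recurrent network can follow the binary output of any multitape Turing machine or rational ReLU recurrent network without delay.

## 1. Introduction

A symbol system is productive: finitely many rules build and take apart infinitely many structures. Fodor and Pylyshyn [3] challenged connectionism to account for this. Pollack's RAAM [13] and its labeled version [15] were proposed in response. One layer of sigmoidal units compresses a label and the codes of the subtrees into a vector, and another layer reverses this step. Which infinite sets of structures can such a pair of networks handle?

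Hammer [6] showed that decoding all binary trees of height $T$ takes $2^{\Omega(T)}$ sigmoidal neurons. She also showed that a bounded number of neurons suffices for every *finite* set of trees with a bounded number of leaves. These networks are approximations whose weights depend on the finite set. This leaves open whether one choice of weights works even for all lists, and where the boundary between the two cases lies.

The difficulty is that a stack of depth $T$ occupies $\Omega(T)$ digits, and a smooth sigmoid distorts these digits in every step. The standard exact stacks therefore use piecewise linear units [1,14]. Sigmoidal networks are known to simulate Turing machines with exponential slowdown [7] and to generate sparse languages of the type $a^nb^n$ [12]. Gated networks can check brackets, where the input supplies the symbol to be popped [9]. Other models add an external memory of growing size [16]. To our knowledge, no fixed logistic RAAM for all lists has been given.

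We construct one in the original single-layer architecture. The data is stored in the *logarithms* of small differences of activations. There a multiplicative distortion becomes a bounded additive error, which a growing scale makes harmless. The construction extends to trees with boundedly many long branches (Theorem 5). It requires exact arithmetic, and its guaranteed output margin is doubly exponentially small in the height. With margins of this order, no further regular tree language can be reproduced, however large the networks are (Theorem 7). Weights that reproduce infinitely many trees form a null set (Theorem 8). Finally, with the same kind of output, sigmoidal recurrent networks simulate Turing machines and rational ReLU networks in real time (Theorem 9).

## 2. Definition of the dynamics

We use the dynamics of [6]. Fix a finite alphabet $\Sigma$ and $k\ge1$. A tree is either the empty tree $\perp$, of height $0$, or $t=a(t_1,\dots,t_k)$ with $a\in\Sigma$, of height $h(t)=1+\max_i h(t_i)$. Lists are the case $k=1$. A *position* of $t$ is a word $w\in\{1,\dots,k\}^*$ that addresses a subtree, possibly an empty one. We write $t(w)\in\Sigma\cup\{\perp\}$ for the symbol found there. A label $a$ is presented as the unit vector $e_a$.

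**Definition 1** *A **memory** consists of a vector $s\in\mathbb R^m$ and mappings*
$$\mathrm{enc}:\mathbb R^\Sigma\times(\mathbb R^m)^k\to\mathbb R^m,\qquad \mathrm{dec}_0:\mathbb R^m\to\mathbb R^{\Sigma\cup\{\perp\}},\qquad \mathrm{dec}_1,\dots,\mathrm{dec}_k:\mathbb R^m\to\mathbb R^m .$$
*Its codes are given by $\mathcal E(\perp)=s$ and $\mathcal E(a(t_1,\dots,t_k))=\mathrm{enc}(e_a,\mathcal E(t_1),\dots,\mathcal E(t_k))$. For $w=i_1\dots i_l$ put $\mathrm{dec}_w=\mathrm{dec}_{i_l}\circ\dots\circ\mathrm{dec}_{i_1}$.*

*A vector $x$ **decodes to $t$ with margin** $\mu>0$ if, for every position $w$ of $t$, component $t(w)$ of $\mathrm{dec}_0(\mathrm{dec}_w(x))$ is at least $\mu$ and all other components are at most $-\mu$. The memory **reproduces** $t$ if $\mathcal E(t)$ decodes to $t$ with some positive margin. It reproduces a set $S$ **with exponential precision** if, for some constant $C$, it reproduces every $t\in S$ with margin $\exp(-C^{h(t)+1})$.*

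Exponential precision thus means that $2^{O(T)}$ digits of the outputs determine a tree of height $T$. Distinct trees differ at a common position, so a vector decodes to at most one tree.

A *$\sigma$-network* has one or more hidden layers with activation $\sigma$, followed by an affine output layer. In a *$\sigma$-memory* all mappings are $\sigma$-networks, except that $\mathrm{dec}_0$ may be affine. The memory is *flat* if $\mathrm{enc},\mathrm{dec}_1,\dots,\mathrm{dec}_k$ have the form $y\mapsto\sigma(Wy+b)$ and $\mathrm{dec}_0$ is linear. For the logistic function this is the architecture of [13,15], and applying $\sigma$ to $\mathrm{dec}_0$ gives the threshold $0.5$ used in [6]. A flat memory is *rational* if its weights and biases are rational and $s=\sigma(b)$ for a rational vector $b$.

We call $\sigma:\mathbb R\to\mathbb R$ *admissible* if there is an open interval on which it is $C^\infty$ and not a polynomial. Every bounded, nonconstant, real analytic function is admissible, in particular the logistic function and tanh.

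A *tree automaton* assigns a state $q(t)$ from a finite set $Q$ to each tree by $q(\perp)=q_\perp$ and $q(a(t_1,\dots,t_k))=\delta(\rho)$. Here $\rho=(a,q(t_1),\dots,q(t_k))$ is the *rule* applied at the root. Put $L_q=\{t\mid q(t)=q\}$. A tree language is *regular* if it is a union of sets $L_q$ of some automaton.

## 3. Computing in the exponent

Finite differences of $\sigma$ are a familiar way to approximate products [10]. We need their error to be *relative*, uniformly down to zero.

**Lemma 2** *Let $\sigma$ be admissible and let $P$ be a polynomial mapping with nonnegative rational coefficients. There are rational $A,W,b$ such that, componentwise,*
$$\tfrac12P(y)\le A\,\sigma(Wy+b)\le P(y)$$
*for all $y$ in the unit cube, and every row of $A$ sums to zero.*

**Proof:** By taking nonnegative combinations, it suffices to treat a product $y_1\cdots y_d$ with $d\ge1$, whose factors may be repeated or equal to $1$. The derivative $\sigma^{(d)}$ does not vanish identically on the given interval. So there are rational $\beta,\lambda$ and $\eta>0$ with $\frac12\le\lambda\eta^d\sigma^{(d)}\le1$ on a subinterval $[\beta,\beta+d\eta]$. Applying the fundamental theorem of calculus $d$ times gives
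$$\lambda\sum_{J\subset\{1,\dots,d\}}(-1)^{d-|J|}\sigma\Big(\beta+\eta\sum_{j\in J}y_j\Big)
=y_1\cdots y_d\int_{[0,1]^d}\lambda\eta^d\sigma^{(d)}\Big(\beta+\eta\sum_j\theta_jy_j\Big)\,d\theta .$$
The integral lies in $[\frac12,1]$, and the coefficients on the left sum to zero. □

Call a function *tropical* if it is built from coordinates and integer constants by $+$, $-$ and $\max$. A mapping is tropical if its components are. This includes $\min$, absolute values, and ReLU networks with integer weights [19]. Every tropical function is a difference of two maxima of affine functions with integer coefficients. This follows by induction, using
$$\max(f-g,\,f'-g')=\max(f+g',\,f'+g)-(g+g').$$

On a logarithmic scale, products become sums, and sums become maxima up to a bounded error. This is Maslov's dequantization [11]. Together with Lemma 2, it lets a flat memory run tropical mappings on unbounded vectors. All norms below are maximum norms.

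**Theorem 3** *Let $\sigma$ be admissible. Assume given a tree automaton, a vector $z_\perp\in\mathbb Z^n$, a tropical mapping $F_\rho:(\mathbb R^n)^k\to\mathbb R^n$ for each rule $\rho$, and tropical mappings $G_1,\dots,G_k:\mathbb R^n\to\mathbb R^n$. Then there are a flat rational $\sigma$-memory, rational linear forms $u_j,v_j$ $(1\le j\le n)$, and constants $C,M\ge1$ with the following properties. For every tree $t$, every word $w$ and $x=\mathrm{dec}_w(\mathcal E(t))$,*
$$\exp(-C^{h(t)+|w|+1})\le u_j(x),\,v_j(x)\le1. \tag{1}$$
*The vector $\zeta(x)$ with components $M^{-1}\log_2(u_j(x)/v_j(x))$ satisfies*
$$\|\zeta(s)-z_\perp\|\le1,\qquad\|\zeta(\mathrm{dec}_i(x))-G_i(\zeta(x))\|\le1,$$
*and, if $\rho$ is the rule at the root of $t=a(t_1,\dots,t_k)$,*
$$\|\zeta(\mathcal E(t))-F_\rho(\zeta(\mathcal E(t_1)),\dots,\zeta(\mathcal E(t_k)))\|\le1 .$$

**Proof:** Write each component $f$ of the given mappings as $\max_{l\le r}p_l-\max_{l\le r}p'_l$ with integer affine functions $p_l,p'_l$ and a common $r$. Let the integer $N$ bound the absolute values of all their coefficients. Fix an integer $M\ge1+\log_2r$. To $p(z)=\alpha_0+\sum_j\alpha_jz_j$ assign the monomial
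$$\hat p(u,v)=2^{M\alpha_0}\prod_ju_j^{N+\alpha_j}v_j^{N-\alpha_j}.$$
For positive $u,v$ and $z_j=M^{-1}\log_2(u_j/v_j)$, it equals $2^{Mp(z)}\prod_j(u_jv_j)^N$. Put $f^+=\sum_l\hat p_l$ and $f^-=\sum_l\hat p'_l$. Then $\log_2(f^+/f^-)$ differs from $Mf(z)$ by at most $\log_2r$. Consequently,
$$\Big|M^{-1}\log_2\frac{c^+f^+}{c^-f^-}-f(z)\Big|\le1\qquad\text{for all }c^+,c^-\in[\tfrac12,1]. \tag{2}$$

A *register vector* has entries $u_j,v_j$ for $j\le n$ and $g_q$ for $q\in Q$. We define polynomial mappings $P_0,\dots,P_{k+1}$ whose values are register vectors.

- $P_0$ takes $y\in\mathbb R^\Sigma$ and $k$ register vectors. For $\rho=(a,q_1,\dots,q_k)$ put $\pi_\rho=y_a\prod_ig^{(i)}_{q_i}$, where $g^{(i)}$ belongs to the $i$th register vector. The outputs are
$$u_j=\kappa\sum_\rho\pi_\rho F_{\rho,j}^+,\qquad v_j=\kappa\sum_\rho\pi_\rho F_{\rho,j}^-,\qquad g_q=\kappa\sum_{\delta(\rho)=q}\pi_\rho .$$
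- $P_i$, for $1\le i\le k$, takes one register vector and outputs $u_j=\kappa G_{i,j}^+$, $v_j=\kappa G_{i,j}^-$ and $g_q=0$.
- $P_{k+1}$ is constant, with $u_j=\kappa2^{Mz_{\perp,j}}$, $v_j=\kappa$, $g_{q_\perp}=\kappa$, and $g_q=0$ otherwise.

Choose the rational number $\kappa>0$ so small that every $P_i$ maps the unit cube into the unit cube. Lemma 2 yields $A_i,W_i,b_i$ for $P_i$.

The code has one block of neurons for each $P_i$. The register vector of a code $x$ is $Rx$, where $R=(A_0\,|\,\cdots\,|\,A_{k+1})$. This defines the linear forms $u_j,v_j$. The encoder writes $\sigma(W_0(y,Rx_1,\dots,Rx_k)+b_0)$ into block $0$. The mapping $\mathrm{dec}_i$ writes $\sigma(W_iRx+b_i)$ into block $i$. The vector $s$ has $\sigma(b_{k+1})$ in block $k+1$. In each case all other neurons have the value $\sigma(0)$. They contribute nothing to the registers, since the rows of each $A_i$ sum to zero.

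Thus every step applies the appropriate $P_i$ to the registers and multiplies each output by a factor in $[\frac12,1]$. By induction all registers stay in $[0,1]$, and all $u_j,v_j$ are positive. Moreover, in $\mathcal E(t)$ the register $g_q$ is positive for $q=q(t)$ and exactly zero otherwise. So in an encoding step only the $\pi_\rho$ of the applicable rule is nonzero, and it cancels in $u_j/v_j$. The three estimates on $\zeta$ now follow from (2).

Finally, let $d$ bound the degrees of the $P_i$. If all nonzero input registers are at least $e^{-\omega}$, then all nonzero output registers are at least $e^{-d\omega-c}$ for a constant $c$. Induction over the $h(t)$ encoding levels and the $|w|$ decoding steps gives (1). □

It remains to find a stack that survives an error of size $1$ in every coordinate and every step. We attach a growing unit to the Cantor code of [14]. Let $\Gamma=\{1,\dots,r\}$ be a stack alphabet and let $B\ge5(r+1)$ be an integer. Put
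$$\mathrm{val}(\varepsilon)=0,\qquad \mathrm{val}(\gamma w)=\frac{5\gamma+\mathrm{val}(w)}B\in[0,1).$$
The top symbol of the empty word $\varepsilon$ is $0$ by convention. A pair $(X,U)$ *represents* $w$ if
$$|X-U\,\mathrm{val}(w)|+3\le U\,B^{-|w|-1}. \tag{3}$$
In this case $U\ge3B$, $|X|\le2U$, and $(0,U)$ represents $\varepsilon$. Every pair within distance $1$ of $(0,4B+1)$ represents $\varepsilon$. Define
$$\begin{aligned}
\mathrm{push}_\gamma(X,U)&=(2X+10\gamma U,\;2BU), & \mathrm{keep}(X,U)&=(2BX,\;2BU),\\
\mathrm{pop}_\gamma(X,U)&=(2B(BX-5\gamma U),\;2BU), & \mathrm{clear}(X,U)&=(0,\;2BU).
\end{aligned}$$

**Lemma 4** *Let $(X,U)$ represent $w$.*

*(a) Apply one of the four operations, using $\mathrm{pop}_\gamma$ only if $\gamma\in\Gamma$ is the top symbol of $w$. Every pair within distance $1$ of the result represents the correspondingly modified word.*

*(b) For $0\le\gamma\le r$, the tropical function $\tau_\gamma=\max(0,\,3U-|BX-5\gamma U|)$ is at least $U$ if $\gamma$ is the top symbol of $w$, and zero otherwise.*

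**Proof:** (a) Clearing is keeping applied to $(0,U)$, so consider the other three operations. Let $w'$ be the new word and $E=|X-U\,\mathrm{val}(w)|$. The operation multiplies this deviation by $\lambda=2B^{1+|w|-|w'|}\ge2$. A perturbed result $(X',U')$ therefore satisfies
$$|X'-U'\mathrm{val}(w')|+3\le\lambda E+5\le\lambda(E+3)-1\le2BU\,B^{-|w'|-1}-1\le U'B^{-|w'|-1}.$$

(b) For the top symbol $\gamma$ we have $|BX-5\gamma U|\le BE+U\le2U$. For any other symbol the corresponding quantity is at least $5U-2U=3U$. □

These tests make case distinctions tropical. Suppose that $\tau\ge U$ and $|f|\le KU$ when a case applies, for an integer constant $K$, and that $\tau=0$ when it does not. Then
$$\max(-K\tau,\,\min(f,K\tau)) \tag{4}$$
equals $f$ when the case applies and $0$ otherwise. Summing over mutually exclusive cases selects the desired value.

Finite information is kept in *flags*. A flag is a coordinate that is at least $1$ for true and at most $-1$ for false. A flag $z$ gives the exact bit $\min(1,\max(0,z))$, and a test gives the exact bit $\min(1,\tau_\gamma)$. Any Boolean function $\varphi$ of such bits is tropical, and $4\varphi-2$ is a correct flag for it even after an error of size $1$.

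## 4. Encoding and decoding with fixed weights

For $H,p\ge1$ let $S(H,p)$ be the set of trees having at most $p$ positions whose subtree has height exactly $H$. Such a tree consists of at most $p$ long branches, with any number of small subtrees attached. The set $S(1,p)$ is Hammer's class of trees with at most $p$ leaves. For $k=1$, the set $S(1,1)$ contains all lists.

**Theorem 5** *For every admissible $\sigma$ and all $H,p\ge1$, a single flat rational $\sigma$-memory reproduces all of $S(H,p)$ with exponential precision.*

**Proof:** Call a tree *tall* if its height is at least $H$, and *small* otherwise. The *view* of a small tree is the tree itself. The view of a tall tree is its root label, marked as tall. There are finitely many views.

We describe each long branch by a word. For small $t$ put $\mathcal W(t)=\emptyset$. For tall $t=a(t_1,\dots,t_k)$ let $\theta$ be the tuple of views of $t_1,\dots,t_k$, and put
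$$\mathcal W(t)=\begin{cases}\{(\theta,0)\}&\text{if }h(t)=H,\\ \{(\theta,i)\,w\mid 1\le i\le k,\ w\in\mathcal W(t_i)\}&\text{if }h(t)>H.\end{cases}$$
The pairs $(\theta,i)$ with $0\le i\le k$ form the stack alphabet. All words in $\mathcal W(t)$ are nonempty, and $|\mathcal W(t)|$ counts the positions of height $H$. So $|\mathcal W(t)|\le p$ on $S(H,p)$, and this set is closed under taking subtrees.

We use vectors consisting of $p$ stacks $(X_j,U_j)$, one flag for each view, and one flag for each symbol in $\Sigma\cup\{\perp\}$. Such a vector is *valid for $t$* if

- its flags indicate the view and the root symbol of $t$, and
- every stack represents a word, and the nonempty ones among these are the words of $\mathcal W(t)$, once each.

*Encoding.* The view of $t$ and the number $\min(|\mathcal W(t)|,p+1)$ are computed by a tree automaton. We keep the nonempty words in the first $|\mathcal W(t)|$ stacks. Let $z_\perp$ have the correct flags $\pm2$ and all stacks equal to $(0,4B+1)$.

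The mapping $F_\rho$ also sets the flags to the correct constants $\pm2$. If $h(t)>H$, it lists the results of applying $\mathrm{push}_{(\theta,i)}$ to the first $|\mathcal W(t_i)|$ stacks of argument $i$, for $i=1,\dots,k$. If $h(t)=H$, it applies $\mathrm{push}_{(\theta,0)}$ to the first stack of the first argument, which is empty. All remaining stacks are set to $(0,4B+1)$. These choices depend only on $\rho$. For rules leading to the count $p+1$, put $F_\rho=0$.

By Lemma 4(a) and induction, every $t\in S(H,p)$ receives a valid vector, whatever errors of size at most $1$ are added in each step.

*Decoding.* The mapping $G_i$ treats each stack separately. It pops the stack if its top symbol has the form $(\theta,i)$ and clears it otherwise. This case distinction is tropical by Lemma 4(b) and (4). Each stack is controlled by its own tests, so the units $U_j$ need not be comparable. If the input is valid for $t=a(t_1,\dots,t_k)$, the remaining nonempty words are exactly those of $\mathcal W(t_i)$.

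The view of $t_i$ is determined by the view of $t$ if $t$ is small, and by the top symbol of any nonempty stack if $t$ is tall. So the flags for $t_i$ are Boolean functions of the available bits, and $G_i$ sets them to $\pm2$. Hence $G_i$ turns a vector valid for $t$ into one valid for $t_i$, again under any error of size at most $1$.

Now apply Theorem 3. For $t\in S(H,p)$, a position $w$ of $t$, and $x=\mathrm{dec}_w(\mathcal E(t))$, the vector $\zeta(x)$ is valid for the subtree at $w$. Let component $c$ of $\mathrm{dec}_0$ be $u_j-v_j$, where $j$ is the flag of the symbol $c$. We have $u_j\ge2v_j$ if $t(w)=c$, and $v_j\ge2u_j$ otherwise. So all signs are correct. Since $|w|\le h(t)$, (1) gives the required margin. □

Thus a logistic RAAM can be productive: one finite list of rational numbers serves for all lists of all lengths. Arbitrary trees can be stored too if they are first written as lists in prefix notation. The recursion then takes one step per symbol instead of one per level.

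The theorem extends to the activations considered in [6], which only have a continuous nonzero second derivative near one point, if several layers are allowed. The case $d=2$ of Lemma 2 multiplies two numbers, or copies one by multiplying it with $1$. Several layers then compute any fixed monomial up to a constant factor, and this factor is absorbed by enlarging $M$.

## 5. Limits of fixed weights

Can a larger or deeper memory handle more? The VC-dimension estimate used in [6] is quadratic in the height for the logistic function [8]. It therefore cannot exclude lists of lists, of which there are only $2^{O(T^2)}$ up to height $T$. Taking the margin into account gives a linear exponent.

We approximate the iterates of the decoder by polynomials on exponentially small cubes, as is done in analytic dynamics [18]. We then use Warren's theorem [17] in the form given in [5]: any $n\ge m$ real polynomials of degree at most $d\ge1$ in $m$ variables realize at most $(8edn/m)^m$ sign vectors in $\{-,0,+\}^n$.

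**Theorem 6** *Let $\mathrm{dec}_0,\dots,\mathrm{dec}_k$ be real analytic on $\mathbb R^m$, and let $K$ be a compact cube with $\mathrm{dec}_i(K)\subset K$ for $1\le i\le k$. There is a constant $C$ such that, for all $T\ge1$ and $0<\mu\le1$, at most*
$$\big(C^T\log(2/\mu)\big)^m$$
*trees of height at most $T$ are decoded from points of $K$ with margin $\mu$.*

**Proof:** By compactness there are $r>0$ and $A,\Lambda\ge1$ such that each $\mathrm{dec}_i$ extends holomorphically to the complex polydisc of radius $r$ around any point of $K$, and is bounded by $A$ and $\Lambda$-Lipschitz there.

Fix $x_0\in K$ and let $D$ be the polydisc of radius $r\Lambda^{-T}$ around it. By induction, for $|w|\le T$ the mapping $\mathrm{dec}_w$ sends $D$ holomorphically into the polydisc of radius $r\Lambda^{|w|-T}$ around $\mathrm{dec}_w(x_0)\in K$. So all components of the mappings $\mathrm{dec}_0\circ\mathrm{dec}_w$ are holomorphic on $D$ and bounded by $A$. There are at most $(|\Sigma|+1)(T+1)k^T$ of them.

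Cauchy's estimate along complex lines bounds their homogeneous Taylor terms of degree $j$ by $A2^{-j}$ on the polydisc of half the radius. There the Taylor polynomials of degree $d=\lceil\log_2(A/\mu)\rceil+1$ have error less than $\mu$. If a real point of this smaller polydisc decodes to a tree of height at most $T$ with margin $\mu$, the signs of these polynomials at the point determine the tree. Warren's theorem, with polynomials repeated if necessary, bounds the number of such trees by $(2^{O(T)}d)^m$. Finally, $O(\Lambda^{Tm})$ of the smaller polydiscs cover $K$. □

For regular languages this bound meets Theorem 5. Let $L$ be given by a tree automaton. Call a rule $\rho=(a,q_1,\dots,q_k)$ *nesting* if it is applied at some node of a tree in $L$ and there are $i\ne j$ such that

- some tree in $L_{q_i}$ has a subtree, possibly itself, in $L_{\delta(\rho)}$, and
- $L_{q_j}$ is infinite.

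Nesting rules can be detected by graph searches in time polynomial in the size of the transition table. Their absence is a tree analogue of ultralinearity for grammars [4].

**Theorem 7** *Let $\sigma$ be bounded, nonconstant and real analytic. For a regular tree language $L$ the following are equivalent.*

1. *Some $\sigma$-memory, of any size and with real weights, reproduces $L$ with exponential precision.*
2. *$L$ contains $2^{O(T)}$ trees of height at most $T$.*
3. *The automaton for $L$ has no nesting rule.*
4. *$L\subset S(H,p)$ for some $H$ and $p$.*
5. *A flat rational $\sigma$-memory reproduces $L$ with exponential precision.*

**Proof:** $1\Rightarrow2$. Since $\sigma$ is bounded, one cube contains $s$ and the ranges of $\mathrm{enc},\mathrm{dec}_1,\dots,\mathrm{dec}_k$. Apply Theorem 6 with $\log(1/\mu)=2^{O(T)}$.

For the next two implications, note that a tree of height at least $|Q|$ repeats a state along some path. Pumping the segment in between gives distinct trees $t^{(1)},t^{(2)},\dots$ with the same root state and $h(t^{(l)})=O(l)$. In particular, such a tree lies in an infinite $L_q$, and every infinite $L_q$ contains such a sequence.

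$2\Rightarrow3$. Let $\rho$ be nesting and put $q=\delta(\rho)$. The definition provides a tree $D[\cdot,\cdot]$ with two holes such that $D[t,t']\in L_q$ for all $t\in L_q$ and $t'\in L_{q_j}$. Start with a fixed tree in $L_q$ and apply $D$ a total of $n$ times. Each time choose $t'$ freely among pumped trees $t^{(1)},\dots,t^{(n)}\in L_{q_j}$. Substitute the result at a node of a fixed tree in $L$ where $\rho$ is applied. This gives $n^n$ distinct trees in $L$ of height $O(n)$, contradicting 2.

$3\Rightarrow4$. Put $H=|Q|$ and consider $t\in L$. Call a node a *fork* if at least two of its children have height at least $H$. Suppose one fork lies properly below another with the same state. Then the rule at the upper fork is nesting: take for $i$ the child containing the lower fork, and for $j$ another child of height at least $H$. So every path contains at most $|Q|$ forks.

The nodes of height at least $H$ form a tree that branches only at forks. Its leaves are the nodes of height exactly $H$. Hence there are at most $p=k^{|Q|}$ of these.

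$4\Rightarrow5$ is Theorem 5, and $5\Rightarrow1$ is immediate. □

So, among regular languages and at exponential precision, Hammer's almost linear trees are the exact boundary once small attached subtrees are allowed. Lists of atoms and tuples of a fixed number of lists can be reproduced. Lists of lists cannot, and neither can lists of unary numerals. The proof also quantifies the failure. If a $\sigma$-memory reproduces a language with a nesting rule at all, its smallest margin up to height $T$ is at most $\exp(-T^{cT})$, for some $c>0$ and all large $T$.

The construction relies on exact cancellations between neurons. The next result shows that some such fine tuning is unavoidable.

**Theorem 8** *Let $\sigma$ be bounded and continuous. Fix the layer sizes of a $\sigma$-memory, and regard $s$ and all weights and biases, including those of the affine output layers, as parameters. For Lebesgue almost all parameters, the memory reproduces only finitely many trees.*

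**Proof:** For a parameter vector $\pi$ and $v\in[0,1]^m$, let $\Phi_v(\pi)$ have the same decoder, the initial vector $s+v$, and the encoder
$$(y,x_1,\dots,x_k)\mapsto\mathrm{enc}(y,x_1-v,\dots,x_k-v)+v .$$
The mapping $\Phi_v$ shifts only $s$ and the biases, by amounts depending on $v$ and the unchanged weights. So it preserves Lebesgue measure. By induction it replaces each code $\mathcal E(t)$ by $\mathcal E(t)+v$.

Fix $\pi$. All shifted codes lie in a cube $K$, and the open sets $Y_t$ of vectors decoding to $t$ are pairwise disjoint. Therefore
$$\sum_t\mathrm{vol}\{v\in[0,1]^m\mid\mathcal E(t)+v\in Y_t\}\le\sum_t\mathrm{vol}(Y_t\cap K)<\infty .$$
Let $Z$ be the Borel set of parameters that reproduce infinitely many trees. By the Borel–Cantelli lemma, $\Phi_v(\pi)\notin Z$ for almost all $v$. Fubini's theorem gives $\mathrm{vol}(Z)=\iint1_Z(\Phi_v(\pi))\,dv\,d\pi=0$. □

## 6. Recurrent networks in real time

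For $k=1$, a flat encoder is an ordinary recurrent network $x_t=\sigma(Wx_{t-1}+W'e_{a_t}+b)$, where $t$ now denotes time. Consider any device that reads one symbol and outputs one bit per step. We say that the network *follows* the device if some linear form of $x_t$ is positive whenever the bit at time $t$ is $1$ and negative whenever it is $0$, for all input sequences and all $t$.

**Theorem 9** *Let $\sigma$ be admissible. Each of the following devices is followed by a flat rational recurrent $\sigma$-network, with outputs of absolute value at least $\exp(-C^{t+1})$ for a constant $C$:*

*(a) a deterministic machine with finitely many stacks or Turing tapes that makes a bounded number of moves per input symbol;*

*(b) a recurrent ReLU network $h_t=f_{a_t}(h_{t-1})$ with rational weights and rational $h_0$, whose output bit tells whether a rational affine form $\ell(h_t)$ is positive.*

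**Proof:** By Theorem 3, it suffices to give tropical mappings, one for each input symbol, that maintain a correct output flag under errors of size $1$. The linear form and its margin are then obtained as in Theorem 5.

(a) A tape is a pair of stacks. Represent all stacks by pairs $(X_j,U)$ with a common unit $U$. This is possible because every operation sends $U$ to $2BU$. Keep the control state as an extra stack with one symbol, which is rewritten by $\mathrm{push}_\gamma(0,U)$.

For each tuple $(\gamma_j)$ of top symbols, $\min_j\tau_{\gamma_j}(X_j,U)$ is at least $U$ if the tuple is the current one, and zero otherwise. So (4) selects the next configuration, and the output flag is a Boolean function of the tests. Several moves are performed by composing these mappings. Lemma 4 gives correctness at all times.

(b) Multiply the biases by an additional coordinate and clear denominators. This gives positively homogeneous tropical mappings $F_a$ and integer vectors $y_t=F_{a_t}(y_{t-1})$ that are positive multiples of $(h_t,1)$. After scaling, $\ell$ becomes an integer linear form $\tilde\ell(y_t)$. Append a coordinate $J$, which starts at $1$ and is copied in each step, and an output coordinate $2\tilde\ell(y_t)-J$. The latter is a nonzero integer with the desired sign. The extended $F_a$ are still positively homogeneous. Let the integer $\Lambda\ge1$ be a Lipschitz constant for them.

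A noisy run started from a large multiple $Vy_0$ stays accurate only for a limited time, so we restart it periodically at a larger scale. Keep a register $V$ that starts at $3$ and is multiplied by $R=3\Lambda^4$ in each step. Despite the errors, $V_t\ge R^t+1$ by induction. Keep also two copies of the run, numbered $0$ and $1$.

Phase $j\ge0$ consists of the steps $2^j<t\le2^{j+1}$. At its start, copy $j\bmod2$ is reset to $V_{2^j}\,y_0$. It then replays the input from the beginning, two symbols per step, and has caught up at the end of the phase. During phase $j+1$ it reads the current symbols and supplies the output flag. Up to step $2$, the output comes from copy $1$, initialized with a sufficiently large constant multiple of $y_0$.

Between its reset and the end of phase $j+1$, a copy processes $4\cdot2^j$ symbols in $3\cdot2^j$ steps. Its distance from $V_{2^j}$ times the exact vector is therefore at most
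$$3\cdot2^j\Lambda^{4\cdot2^j}\le R^{2^j}\le V_{2^j}-1 .$$
So the output flag is correct.

The schedule and the replayed symbols are provided by a machine with one writing head and two reading heads on a tape. The writing head records the input. One reading head replays it, and the phase ends when this head reaches the last recorded symbol. Meanwhile the other reading head returns to the start. Multihead tapes can be simulated in real time by ordinary tapes [2], so the construction in (a) applies to this controller.

In each step, the controller's state selects one of finitely many tropical mappings acting on $V$, the two copies and the output. These mappings do not depend on the controller's base $B$, so their values in step $t$ are bounded by $C_1^{t+1}$ with $C_1$ independent of $B$. The controller's unit after its moves in step $t$ is at least $B^{t+1}$. For $B\ge C_1$ the selection is therefore performed by (4). □

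Padding the input with blanks, part (a) runs any Turing machine at one network step per move, in place of the exponential slowdown of [7]. The answer is, however, the sign of a very small number. We do not claim a fast simulation with outputs bounded away from the threshold.

## 7. Conclusion

With exact arithmetic and thresholded outputs, the single-layer logistic RAAM can encode and decode structures of unbounded size with fixed rational weights. At exponential precision, the regular tree languages it can reproduce are exactly those that grow at most exponentially with the height, and additional layers or real weights add no further ones. The productive weights form a null set, so their existence gives no reason to expect that training will find them.

Two questions are not settled here. We do not know whether a fixed logistic memory can reproduce all lists with a constant margin. Nor do we know whether the precision assumption in Theorem 7 can be dropped for the logistic function.
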